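# Deep Narrow Networks on the Whole Space: The Tails of the Activation Function Set the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** On compact subsets of $\mathbb R^n$, networks with $m$ outputs, arbitrary depth and width $n+m+2$ are universal for essentially every activation function. In $L^p(\mathbb R^n;\mathbb R^m)$ the minimum width is known for the ReLU, where it is $\max\{n+1,m\}$. We show that the compact theorem does not extend to the whole space, and determine by how much it can fail. For $\operatorname{arcsinh}$, the minimum width is exactly $\max\{2n,m\}$. For smooth bounded monotone activation functions it lies between $\max\{n+1,m\}$ and $\max\{2n,m\}$, and both ends are attained. For every real $\lambda\ge1$ we construct a bounded Lipschitz activation function whose minimum width is exactly $\max\{\lfloor\lambda n\rfloor+1,m\}$. Linear growth in $n$ is the worst finite behaviour for bounded activation functions with a smooth nonaffine piece.

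## 1 Introduction

We start from two results of Kidger and Lyons (2020, Theorems 3.2 and 4.16).

**Theorem 1.1.** *(a) Let $\rho$ be continuous and nonaffine, and continuously differentiable with nonzero derivative at some point. Then networks of arbitrary depth, width $n+m+2$ and activation function $\rho$ are dense in $C(K;\mathbb R^m)$ for every compact $K\subseteq\mathbb R^n$.*

*(b) ReLU networks of arbitrary depth and width $n+m+1$ are dense in $L^p(\mathbb R^n;\mathbb R^m)$ for $p\in[1,\infty)$.*

The first statement allows a general activation function, and the second an unbounded domain. How much of the generality of (a) survives in (b)?

Some activation functions, such as polynomials and $\sin$, produce no nonzero integrable network at any width. Once these failures are set aside, one might expect a few extra neurons to suffice, by approximating on a large cube and cutting off outside it. Kidger and Lyons point out the obstacle: an approximate multiplication by a cut-off leaves an error on a set of infinite measure.

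We show that overcoming this obstacle can cost any multiple of $n$ neurons. The cost depends on the behaviour of the activation function at infinity. For $\operatorname{arcsinh}$, which is increasing, Lipschitz and analytic, passing from a cube to the whole space raises the minimum width for scalar outputs from $n$ to exactly $2n$, when $n\ge2$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 proves them, using three lemmas whose proofs are in the appendices. Section 5 concludes.

## 2 Existing work

The positive results on the whole space at bounded width concern the ReLU. Lu et al. (2017) obtained width $n+4$ in $L^1(\mathbb R^n)$, which Theorem 1.1(b) improved. Park et al. (2021) then proved that ReLU networks of width $k$ are dense in $L^p(\mathbb R^n;\mathbb R^m)$, for $p\in[1,\infty)$, if and only if $k\ge\max\{n+1,m\}$. We use their theorem in Section 4.4.

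In $L^p$ of a cube, the activation function hardly matters. The minimum width is $\max\{n,m,2\}$ for the leaky ReLU (Cai, 2023) and the ReLU (Kim et al., 2024). It is the same for every nonaffine analytic function, except possibly for nonmonotone ones when $n=m=1$ (Shin et al., 2025).

Larger lower bounds are known for the uniform norm on compact sets (Hanin and Sellke, 2017; Johnson, 2019; Hwang, 2023). In certain dimensions they reach $n+\min\{n,m\}$ (Chu and Weinkove, 2026). These bounds are topological, and necessarily stay within Theorem 1.1(a).

At unrestricted width, Wang and Qu (2019) show that shallow networks with the usual activation functions represent no nonzero integrable function on the plane. Uniform approximation of functions vanishing at infinity is studied by van Nuland (2024).

We know of no earlier determination of the minimum width in $L^p(\mathbb R^n;\mathbb R^m)$ for a smooth activation function, and of no earlier example in which it is finite but exceeds $\max\{n+1,m\}$.

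## 3 Summary of Results

Throughout, $p\in[1,\infty)$ and $n,m\in\mathbb N$ are arbitrary.

**Definition 3.1.** Let $\mathcal{NN}^\rho_{n,m,k}$ be the class of maps $\mathbb R^n\to\mathbb R^m$ computed by feedforward networks with an affine output layer and one or more hidden layers, each having at most $k$ neurons with activation function $\rho$. Let $w_\rho(n,m)$ be the least $k$ for which $\mathcal{NN}^\rho_{n,m,k}\cap L^p$ is dense in $L^p(\mathbb R^n;\mathbb R^m)$, or $\infty$ if there is none.

Call $\rho$ *curved* if it is continuous on $\mathbb R$, and is $C^2$ and nonaffine on some open interval.

Every curved function satisfies the hypothesis of Theorem 1.1(a). Our first result gives explicit curved functions for which the whole space doubles the width.

**Theorem 3.2.** *Let $\rho$ be monotone and real analytic, with $\rho'$ an algebraic function. Suppose that $x\rho'(x)$ has finite nonzero limits at $+\infty$ and at $-\infty$. Then*
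$$w_\rho(n,m)=\max\{2n,m\}.$$
*In particular this holds for $\rho=\operatorname{arcsinh}$.*

The same width is the worst case among sigmoidal functions.

**Theorem 3.3.** *Let $\rho$ be bounded, monotone and curved. Then*
$$\max\{n+1,m\}\le w_\rho(n,m)\le\max\{2n,m\}.$$
*The upper bound is attained by $\arctan\circ\operatorname{arcsinh}$. The lower bound is attained by $\tanh$, $\arctan$ and the logistic function, and it is also the exact minimum width for softplus and the ELU.*

Without monotonicity, every slope occurs.

**Theorem 3.4.** *For each real $\lambda\ge1$ there is a bounded, Lipschitz, curved function $\rho$ such that, for all $n$, $m$ and $p$,*
$$w_\rho(n,m)=\max\{\lfloor\lambda n\rfloor+1,\ m\}.$$

Finally, there are no other growth rates in this class.

**Proposition 3.5.** *Let $\rho$ be bounded and curved. Either $w_\rho(n,m)=\infty$ for all $n$ and $m$, as happens for $\sin$, or $w_\rho(n,m)/n$ converges as $n\to\infty$ to a number in $[1,\infty)$ that does not depend on $m$.*

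**Remark 3.6.** The lower bounds $2n$ and $\lfloor\lambda n\rfloor+1$ hold in a strong form. If the first hidden layer has fewer neurons than this, then the only network in $L^p$ is the zero function, however wide or numerous the later layers are.

## 4 Minimum width

### 4.1 Preliminaries

Adjacent affine maps merge, so networks of width $k$ are closed under composition with each other and with affine maps. The functions $\rho$ and $-\rho$ give the same networks, so monotone functions may be taken nondecreasing. We will also use the fact that a uniformly continuous function in $L^p(\mathbb R^n)$ tends to zero at infinity.

The first lemma collects familiar arguments; compare Johnson (2019) and Park et al. (2021).

**Lemma 4.1.** *Always $w_\rho(n,m)\ge\max\{n,m\}$. If $\rho$ is monotone and uniformly continuous, then $w_\rho(n,m)\ge n+1$.*

*Proof.* A network of width less than $n$ is constant in some direction, so it lies in $L^p$ only if it vanishes. A network of width less than $m$ takes values in an affine hyperplane, which contains $0$ if the network is in $L^p$. It is then at distance at least $m^{-1/2}$ from a function taking the $m$ standard basis vectors as values on $m$ disjoint unit cubes.

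For the second claim let $N\in\mathcal{NN}^\rho_{n,1,n}\cap L^p$, with every layer padded to $n$ neurons. Replace $\rho(x)$ by $\rho(x)+\epsilon x$, and perturb the weights so that the square matrices are invertible and the output row is nonzero. This exhibits $N$ as a locally uniform limit of open maps $\mathbb R^n\to\mathbb R$. Hence the maximum of $|N|$ on any ball is attained on its boundary. Since $N$ is uniformly continuous, it tends to zero at infinity, and so $N=0$. ∎

Both of our new lower bounds look along a subspace on which the first layer is spread thinly. The condition below is of the kind that appears in the rank-one Brascamp–Lieb inequality (Barthe, 1998).

**Lemma 4.2.** *Let $a_1,\dots,a_k$ be linear forms on $\mathbb R^n$, with $k\le\lambda n$. There is a subspace $E\neq\{0\}$ such that every $I\subseteq\{i:a_i|_E\ne0\}$ satisfies*
$$|I|\le\lambda\operatorname{rank}(a_i|_E:i\in I).$$

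*Proof.* Put $\Theta(E)=\#\{i:a_i|_E=0\}+\lambda\dim E$. As $\Theta(\mathbb R^n)\ge\lambda n\ge\Theta(\{0\})$, some nonzero $E$ maximises $\Theta$. Intersecting $E$ with the kernels of the $a_i$, $i\in I$, changes $\Theta$ by at least $|I|-\lambda\operatorname{rank}(a_i|_E:i\in I)$. This cannot be positive. ∎

From here to the end of Section 4.2, $\rho$ is curved. Our constructions rely on *relative* error bounds, because an error of size $\epsilon|g|$ is small in $L^p$ whenever $g\in L^p$.

Choose $\alpha$ near which $\rho$ is $C^2$, with $\rho'(\alpha)\rho''(\alpha)\ne0$. Let $\kappa=\rho''(\alpha)/(2\rho'(\alpha))$. Following Kidger and Lyons, put
$$\iota_h(s)=\frac{\rho(\alpha+hs)-\rho(\alpha)}{h\rho'(\alpha)}.$$
As $h\to0$, uniformly on bounded sets,
$$\iota_h(s)=s(1+\kappa hs+o(h)),\qquad \iota_h'(s)=1+2\kappa hs+o(h),\qquad \iota_h''(s)=2\kappa h+o(h).\tag{1}$$
Thus one neuron can *carry* a bounded value $u$ through any prescribed number of layers. Doing so applies to it a strictly increasing $C^2$ map of the form $u(1+o(1))$.

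**Lemma 4.3.** *Let $M\in\{1,2,4,\dots\}$ and $B,\epsilon>0$. There is $P\in\mathcal{NN}^\rho_{r,1,r+1}$ with*
$$|P(u)-(u_1\cdots u_r)^M|\le\epsilon|u_1\cdots u_r|^M\quad\text{on }[-B,B]^r.$$

*Proof.* Writing a mixed difference as a double integral of $\rho''$ gives, uniformly on bounded sets,
$$\frac{\rho(\alpha+hu+hv)-\rho(\alpha+hu)-\rho(\alpha+hv)+\rho(\alpha)}{h^2\rho''(\alpha)}=uv(1+o(1)).$$
This uses three neurons, or two if $u=v$. Multiply the inputs in turn, carrying the at most $r-2$ others, and then square repeatedly. ∎

The next lemma multiplies one value by a function of another, with no spare neuron. It is proved in Appendix A.

**Lemma 4.4 (Gate).** *Let $\mu\colon\mathbb R\to[0,\infty)$ be continuous and let $B,\epsilon>0$. There is $(\Phi,G)\in\mathcal{NN}^\rho_{2,2,2}$, Lipschitz on $[-B,B]^2$, such that on this square*
$$|\Phi(s,g)-s|\le\epsilon,\qquad |G(s,g)-\mu(s)g|\le\epsilon|g|.$$

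We handle the outputs by adapting the coding scheme of Park et al. (2021). A *grid* is a partition of $[-R,R)^n$ into congruent cubes, called cells. A *code* for the grid is a function that takes distinct nonzero constant values on the cells and vanishes elsewhere.

For example, let $v_i$ vanish outside $[-R,R)$ and take a prime value on each grid interval, with no prime used twice among $v_1,\dots,v_n$. Then for every $M\in\mathbb N$,
$$e(x)=\big(v_1(x_1)\cdots v_n(x_n)\big)^M\tag{2}$$
is a code.

**Lemma 4.5.** *Let $k\ge2$. Suppose that every grid has a code which is an $L^p$ limit of bounded members of $\mathcal{NN}^\rho_{n,1,k}$. Then $w_\rho(n,m)\le\max\{k,m\}$.*

*Proof.* We may assume $m\ge2$, since an output can be discarded. It suffices to approximate a function $f$ that takes values $y_1,\dots,y_r$ on the cells of a grid and $y_0=0$ elsewhere. Let the given code $e$ take the corresponding values $c_1,\dots,c_r$ and $c_0=0$. Put $B=1+\max|c_\nu|$, and let bounded networks $e_j$ converge to $e$.

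We may assume $|e_j|\le B$. To arrange this, apply Lemma 4.4 with $s=g=e_j$, with $\mu(s)=\min\{1,(B-1)/|s|\}$, and with $\epsilon=j^{-1}(1+\|e_j\|_\infty)^{-1}$. This clips $e_j$ up to a relative error tending to zero, and so preserves convergence to $e$.

Next we build $D\in\mathcal{NN}^\rho_{1,m,m}$, Lipschitz on $[-B,B]$, with each $D(c_\nu)$ arbitrarily close to $y_\nu$. For this purpose we may perturb and translate the $y_\nu$ so that all their coordinates are positive and their last coordinates are distinct.

Start from $(s,1,\dots,1)$. For $j=2,\dots,m$, gate the $j$th coordinate by the first, using $\mu(c_\nu)=y_{\nu,j}$ and carrying the other coordinates. Then add $B+1$ to the first coordinate and gate it by the last, using $\mu(y_{\nu,m})=y_{\nu,1}/(c_\nu+B+1)$. Sufficiently accurate gates give $D$.

Return to the original $y_\nu$ and subtract the small constant $D(0)$, so that $D(0)=0$. Then $D\circ e$ is arbitrarily close to $f$ in $L^p$. By the Lipschitz property, $D\circ e_j\to D\circ e$ in $L^p$. ∎

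### 4.2 Window Model

Say that $s\colon\mathbb R\to\mathbb R$ *isolates* a nonempty bounded open interval $J$ if each value that $s$ takes on $J$ is taken exactly once on $\mathbb R$.

**Definition 4.6.** A *window* is a pair $(s,g)$ of bounded continuous functions on $\mathbb R$ such that $g\in L^q$ for some $q\in[1,\infty)$, and $g>0$ on an interval $J$ isolated by $s$.

A *squash* is a continuous function $s$ that isolates an interval $J$ and has finite limits $s_\pm$ at $\pm\infty$, approached at rate $O(|x|^{-\delta})$ for some $\delta>0$. Shrinking $J$, we always assume that $s_\pm\notin s(J)$.

**Lemma 4.7.** *If $s$ is a squash, then $W\circ s$ is a window for some $W\in\mathcal{NN}^\rho_{1,2,2}$, with the same $J$ and with any $q>\max\{1,1/\delta\}$.*

*Proof.* Take $h$ small with $\kappa h>0$. By (1), on a compact interval containing the range of $s$, the map $\iota_h$ is increasing and strictly convex, and $\iota_{-h}$ is increasing and strictly concave. So $\psi=\iota_h\circ\iota_{-h}^{-1}$ is $C^2$ and strictly convex.

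Let $\tilde s=\iota_{-h}\circ s$, with limits $\tilde s_\pm$. If these limits agree, put $g=\tilde s-\tilde s_+$. Otherwise put $g=\psi(\tilde s)-L(\tilde s)$, where $L$ is the affine function agreeing with $\psi$ at $\tilde s_\pm$.

In both cases $(\tilde s,g)$ is an affine function of the two neurons $\iota_{\pm h}(s)$, and $g=O(|x|^{-\delta})$. Moreover $g$ vanishes only where $s\in\{s_-,s_+\}$. So $g$ or $-g$ is positive on $J$. ∎

**Proposition 4.8 (Window Model).** *Let $\rho$ be curved.*

*(a) If $\mathcal{NN}^\rho_{1,2,2}$ contains a window, then $w_\rho(n,m)\le\max\{2n,m\}$.*

*(b) If $\mathcal{NN}^\rho_{1,1,1}$ contains a squash, then $w_\rho(n,m)\le\max\{n+1,m\}$.*

*Proof.* Fix a grid. After an affine change of the input of the window or squash, assume $J\supseteq[-R,R]$. Choose a power of two $M$ with $Mp\ge q$, where in (b) the exponent $q$ comes from Lemma 4.7.

First observe that two neurons per layer turn a window into an approximation of any $v_i$ from (2). Approximate $v_i$ in $L^{Mp}$ by a continuous $v\ge0$ with compact support in $J$. Let $\mu=(v/g)\circ(s|_J)^{-1}$ on the open interval $s(J)$, and $\mu=0$ elsewhere. Then $\mu$ is continuous. Since $s$ isolates $J$, we have $\mu(s(x))g(x)=v(x)$ for every real $x$. Lemma 4.4 computes this with $L^{Mp}$ error at most $\epsilon\|g\|_{Mp}$.

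In case (a), compute the window of each coordinate $x_i$ in parallel, using $2n$ neurons. Apply the observation to each, and carry the results that finish early.

In case (b), compute $s(x_1),\dots,s(x_n)$ in parallel, using $n$ neurons. Then treat one coordinate at a time, by Lemma 4.7 and the observation, while carrying the other $n-1$ values. Carrying turns a waiting squash into another squash with the same $J$ and $\delta$, and each stage is designed for the squash it actually receives. Carrying multiplies a finished value by $1+o(1)$.

In either case we obtain bounded functions $\hat v_i(x_i)$, arbitrarily close to $v_i$ in $L^{Mp}(\mathbb R)$. Their product is then close to $\prod v_i(x_i)$ in $L^{Mp}(\mathbb R^n)$. By Hölder's inequality its $M$th power is close to the code (2) in $L^p(\mathbb R^n)$. Lemma 4.3 computes that power with small relative error at width $n+1\le2n$, and Lemma 4.5 finishes the proof. ∎

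### 4.3 Key results

Let $\mathcal A$ be the set of real analytic functions on $\mathbb R$ with algebraic derivative. It contains $\operatorname{arcsinh}$ and $\arctan$. An *$\mathcal A$-network* is a scalar-valued network of any width and depth, possibly affine, in which each neuron has an activation function from $\mathcal A$.

The lower bound rests on the fact that such networks cannot decay quickly along a line. This is proved in Appendix B.

**Lemma 4.9.** *Let $F\colon\mathbb R^r\to\mathbb R$ be an $\mathcal A$-network and $D$ a differential operator with constant coefficients. Then $DF$ has polynomial growth. For all $a,b\in\mathbb R^r$, either $DF(a+tb)=0$ for all $t$, or there is $C$ such that $|DF(a+tb)|\ge t^{-C}$ for all large $t$.*

It follows that $\mathcal A$-networks cannot detect relations between logarithms of linear forms, such as the relation between $\log x$, $\log y$ and $\log(x+y)$. The mechanism resembles Osgood's (1916) example of functionally dependent functions with no analytic relation.

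**Lemma 4.10.** *Let $\ell_1,\dots,\ell_r$ be pairwise nonproportional linear forms on $\mathbb R^d$, all positive on a nonempty open set $U$. If $F$ is an $\mathcal A$-network and $F(\log\ell_1,\dots,\log\ell_r)=0$ on $U$, then $F=0$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. By analyticity the identity holds throughout the convex cone where all the $\ell_i$ are positive. A generic segment leaving this cone avoids the pairwise intersections of the kernels, which have codimension two. After relabelling, there is therefore a point $z$ with $\ell_r(z)=0$ and $\ell_i(z)>0$ for $i<r$.

Fix $v$ with $\ell_r(v)=1$. For $\xi$ near zero and $t\in\mathbb R$, put
$$H(\xi,t)=F\big(\log\ell_1(z+\xi v),\dots,\log\ell_{r-1}(z+\xi v),-t\big).$$
Then $H(e^{-t},t)=0$ for large $t$. By the chain rule, each function $\partial_\xi^jH(0,\cdot)$ has the form covered by Lemma 4.9. Suppose one is not identically zero, and take the least such $j$. Taylor's theorem and Lemma 4.9 give constants $C,C'$ such that, for large $t$,
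$$|H(e^{-t},t)|\ge e^{-jt}\big(t^{-C}-t^{C'}e^{-t}\big)>0.$$
This is a contradiction. So all these derivatives vanish, and $H=0$ by analyticity in $\xi$.

The same argument applies to all nearby $z\in\ker\ell_r$. Hence, for each $y\in\mathbb R$, the function $F(\log\ell_1,\dots,\log\ell_{r-1},y)$ vanishes on an open subset of $\mathbb R^d$. Apply the induction hypothesis to $F(\cdot,y)$. ∎

**Proposition 4.11.** *Let $\sigma\in\mathcal A$ be such that $x\sigma'(x)$ has finite nonzero limits at $\pm\infty$. Let $F$ be an $\mathcal A$-network, let $a_1,\dots,a_k$ be linear forms on $\mathbb R^n$ with $k<2n$, and put*
$$N(x)=F\big(\sigma(a_1x+b_1),\dots,\sigma(a_kx+b_k)\big).$$
*If $N\in L^p(\mathbb R^n)$, then $N=0$.*

*Proof.* Integrating the Puiseux expansions of $\sigma'$ at infinity gives
$$\sigma(x)=c_\pm\log|x|+d_\pm+O(|x|^{-\delta})\quad\text{as }x\to\pm\infty,\tag{3}$$
with $c_\pm\neq0$ and $\delta\in(0,1]$.

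Take $E$ from Lemma 4.2 with $\lambda=k/n<2$. Relabel so that $a_1,\dots,a_r$ are the forms that do not vanish on $E$. Their restrictions are pairwise nonproportional, since a proportional pair would give $2\le\lambda$. Choose signs so that the forms $\ell_i=\pm a_i|_E$, $i\le r$, are positive on a nonempty open cone $U\subseteq E$. Let $c_i,d_i$ be the constants in (3) for the sign chosen for $\ell_i$.

By Fubini's theorem, $N(x_0+\cdot)\in L^p(E)$ for almost every $x_0$. Fix such a point and define the $\mathcal A$-network
$$F_0(y)=F\big(c_1y_1+d_1,\dots,c_ry_r+d_r,\ \sigma(a_{r+1}x_0+b_{r+1}),\dots,\sigma(a_kx_0+b_k)\big).$$
For fixed $\theta\in U$, equation (3) and the polynomial growth of $\nabla F$ give
$$N(x_0+e^t\theta)=F_0\big(t+\log\ell_1(\theta),\dots,t+\log\ell_r(\theta)\big)+O(t^Ce^{-\delta t}).\tag{4}$$
Polar coordinates on $E$ show that, for almost every $\theta$,
$$\int_0^\infty|N(x_0+e^t\theta)|^p\,e^{t\dim E}\,dt<\infty.$$
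For such $\theta$, the main term in (4) cannot be eventually bounded below in modulus by a power of $t$. By Lemma 4.9 it vanishes for all $t$.

Taking $t=0$ and using continuity, $F_0(\log\ell_1,\dots,\log\ell_r)=0$ on $U$. Lemma 4.10 gives $F_0=0$. Since the $c_i$ are nonzero, $N(x_0)$ is a value of $F_0$. Thus $N$ vanishes almost everywhere, and hence everywhere. ∎

*Proof of Theorem 3.2.* The lower bound follows from Lemma 4.1 and from Proposition 4.11 applied to each output.

For the upper bound, note that $\rho$ is curved and may be taken strictly increasing. Let $s(x)=\rho(2x)-\rho(x)$, a network of width two. It has the sign of $x$. By (3) it approaches the nonzero limits $c_\pm\log2$ at a polynomial rate. So $|s|$ is bounded away from zero outside any neighbourhood of $0$.

As $s$ is analytic and changes sign at $0$, it is strictly increasing near $0$. It therefore isolates a small interval about $0$, and is a squash. Lemma 4.7 gives a window of width two, and Proposition 4.8(a) applies. ∎

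*Proof of Theorem 3.3.* A bounded continuous monotone function is uniformly continuous, so Lemma 4.1 gives the lower bound.

Take $\rho$ nondecreasing and put $g(x)=\rho(x+1)-\rho(x)$. This classical bump (Funahashi, 1989) is nonnegative, with integral $\sup\rho-\inf\rho$. Choose a bounded open interval on which $\rho'>0$. Monotonicity shows that $\rho$ isolates it and that $g>0$ on it. So $(\rho,g)$ is a window, and Proposition 4.8(a) gives the upper bound.

Each output of a network with activation function $\arctan\circ\operatorname{arcsinh}$ has the form in Proposition 4.11, with $\sigma=\operatorname{arcsinh}$. So this function attains the upper bound.

The functions $\tanh$, $\arctan$ and the logistic function are themselves squashes. For softplus and the ELU, $\rho(1-\rho(x))$ is strictly monotone and approaches finite limits exponentially fast, so it is a squash. All five functions are curved, monotone and Lipschitz. Lemma 4.1 and Proposition 4.8(b) give $\max\{n+1,m\}$. ∎

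**Remark 4.12.** Clip $\operatorname{arcsinh}$ to $[-T,T]$, with $T>0$ as large as desired. The result is a squash, so the minimum width drops from $\max\{2n,m\}$ to $\max\{n+1,m\}$. The extra $n-1$ neurons are due entirely to the tails.

### 4.4 Extension to every slope

Fix $\lambda\ge1$ and put $\beta=1/\lambda$. Choose a Lipschitz function $\chi\colon[0,\infty)\to[0,1]$ that is strictly decreasing on $[0,1]$ and zero on $[1,\infty)$. Require it to equal $1-t$ on $[0,\frac14]\cup[\frac12,1]$, and to be $C^2$ and nonaffine on $(\frac14,\frac12)$. For nonempty $S\subseteq\mathbb R$ put
$$\rho_S(x)=\chi(\operatorname{dist}(x,S)).$$

We will take $S$ random, with density about $R^{-\beta}$ at distance $R$ from the origin. Then $k$ neurons in general position should be simultaneously nonzero on a volume of about $R^{n-k\beta}$ at that distance, which suggests a threshold at $k=\lambda n$. The lower bound needs a single $S$ that works for every choice of weights. This is supplied by the next lemma, proved in Appendix C.

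**Lemma 4.13.** *There is a nonempty set $S\subseteq\mathbb R$ with the following properties.*

*(a) For every $\epsilon>0$, $|S\cap[-R,R]|=O(R^{1-\beta+\epsilon})$ as $R\to\infty$.*

*(b) Let $A_1,\dots,A_r$ be distinct nonzero linear forms on $\mathbb R^d$, $d\ge1$. Let $k_1,\dots,k_r\in\mathbb N$ satisfy*
$$\sum_{i\in I}k_i\le\lambda\operatorname{rank}(A_i:i\in I)\quad\text{for every }I\subseteq\{1,\dots,r\}.\tag{5}$$
*Let $P_i\subseteq\mathbb R$ with $1\le|P_i|\le k_i$, and let $B,\eta>0$. Then there are arbitrarily large $x\in\mathbb R^d$ such that*
$$|\rho_S(A_ix+b)-\rho_{P_i}(b)|\le\eta\quad\text{for all }i\text{ and all }|b|\le B.$$

*Proof of Theorem 3.4.* Let $\rho=\rho_S$, which is bounded and Lipschitz. By (a), $S$ is locally finite and has density zero. So some $s_*\in S$ satisfies $S\cap(s_*-3,s_*)=\emptyset$. Then $\rho(x)=\chi(s_*-x)$ on $[s_*-2,s_*]$, and in particular $\rho$ is curved.

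Near $s_*-1$ the function $\rho$ is a translated ReLU, and near $s_*$ it is $1-|x-s_*|$. Hence, on any bounded set, one neuron computes the ReLU, the identity or the absolute value exactly.

*Lower bound.* Let $N(x)=F(\rho(a_1x+b_1),\dots,\rho(a_kx+b_k))$, with $k\le\lambda n$ and $F$ any continuous map. Suppose $N\in L^p$. Since $N$ is uniformly continuous, it tends to zero at infinity.

Take $E$ from Lemma 4.2. Let $A_1,\dots,A_r$ be the distinct nonzero restrictions of the $a_j$ to $E$, with multiplicities $k_1,\dots,k_r$. Then (5) holds.

Fix $x_0$ and put $t_j=a_jx_0+b_j$. Form $P_i$ by selecting a point of $S$ nearest to $t_j$ for each $j$ with $a_j|_E=A_i$. Then $|P_i|\le k_i$, and $\rho_{P_i}(t_j)=\rho(t_j)$ for those $j$.

By (b) there are $x_l\to\infty$ in $E$ such that the first layer at $x_0+x_l$ converges to the first layer at $x_0$. (Neurons with $a_j|_E=0$ do not change at all.) Therefore $N(x_0)=\lim N(x_0+x_l)=0$. Together with Lemma 4.1, this proves the lower bound.

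*Upper bound: the first layer.* Let $k=\lfloor\lambda n\rfloor+1$, so that $k\ge n+1$ and $k\beta>n$. Put $t_0=s_*-\frac34$, so that $\rho(t_0+t)=\frac14+t$ for $|t|\le\frac14$. Let $a_1,\dots,a_n$ be the coordinate forms, and choose $a_{n+1},\dots,a_k$ independently and uniformly from $[-1,1]^n$. Define
$$\Phi_i(x)=\rho(t_0+a_ix)-\tfrac14,\qquad i=1,\dots,k.$$
Two properties hold almost surely.

First, the set $Z=\{x:\rho(t_0+a_ix)>0\text{ for all }i\}$ is bounded. Each $x\in Z$ lies within sup-distance $1$ of a point $u\in(S-t_0)^n$ satisfying
$$\operatorname{dist}(t_0+a_iu,S)\le n+1\quad\text{for all }i>n.\tag{6}$$
By (a), there are $O(R^{n(1-\beta+\epsilon)})$ points $u\in(S-t_0)^n$ with $R\le|u|_\infty<2R$. For each of them and each $i>n$, the variable $a_iu$ is bounded by $2nR$ and has density at most $1/(2R)$. So, again by (a), each condition in (6) has probability $O(R^{-\beta+\epsilon})$.

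The expected number of these $u$ satisfying (6) is therefore $O(R^{n-k(\beta-\epsilon)})$. For small $\epsilon$ this is summable over $R=1,2,4,\dots$. Almost surely only finitely many $u$ satisfy (6), and $Z$ is bounded.

Second, $\Phi(x)=0$ only for $x=0$. The level set $\rho^{-1}(\frac14)$ is countable, so the first $n$ equations confine $x$ to a fixed countable set. For each nonzero $x$ in that set, $\Phi_{n+1}(x)=0$ has probability zero.

Fix weights with both properties. Outside $Z$ some $\Phi_i$ equals $-\frac14$. By compactness, $|\Phi|$ is thus bounded away from zero outside every neighbourhood of the origin.

*Upper bound: the later layers.* Make the invertible linear change of variables
$$y=(\Phi_1,\dots,\Phi_n),\qquad z=(\Phi_i-a_iy)_{i>n}.$$
Then $(y,z)=(x,0)$ for $|x|_\infty\le\tau_0:=1/(4n)$. Choose $\tau\in(0,\tau_0)$ so that $|(y,z)|_\infty\ge2\tau$ whenever $|x|_\infty\ge\tau_0$. Put $Q=[-\tau,\tau]^n$ and
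$$\zeta=\max\{|z|_\infty,\ |y|_\infty-\tau\}.$$
Then $\zeta=0$ on $Q$, and $\zeta\ge\min\{|x|_\infty-\tau,\tau\}$ outside $Q$.

The pair $(y,\zeta)$ is computed exactly at width $k$. Replace each coordinate of $z$ by its absolute value, and accumulate the maximum in one of those neurons using $\max\{u,v\}=v+\operatorname{ReLU}(u-v)$. Here $v$ is always an affine function of the other neurons, so no extra neuron is needed.

Let $T_C(x)=y+C\zeta\,(1,0,\dots,0)$. This is the identity on $Q$. Since $|y|_\infty\le1$, we have $T_C(x)\notin Q$ whenever $C\zeta>2$. For large $C$, this covers all $x\notin Q$ except for a shell of thickness $2/C$ around $Q$.

By Park et al. (2021), it suffices to approximate a ReLU network $G\in L^p$ of width $\max\{n+1,m\}$. Such a $G$ is affine on each of finitely many convex polyhedra with nonempty interior that cover $\mathbb R^n$. Integrability forces it to vanish on the unbounded ones, so it has compact support. After dilating the input, assume that the support lies in $Q$.

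The range of $T_C$ is bounded, so $\rho$ simulates $G$ exactly on it, and $G\circ T_C\in\mathcal{NN}^\rho_{n,m,\max\{k,m\}}$. The difference $G\circ T_C-G$ is bounded by $2\|G\|_\infty$ and vanishes outside the shell. Hence it tends to zero in $L^p$ as $C\to\infty$. ∎

**Remark 4.14.** These activation functions simulate the ReLU on bounded sets. By Kim et al. (2024), width $\max\{n,m,2\}$ therefore suffices for them in $L^p$ of a cube, whatever the value of $\lambda$.

*Proof of Proposition 3.5.* Write $w(n)=w_\rho(n,1)$. All networks are bounded, so Lemma 4.5 gives
$$w(n)\le w_\rho(n,m)\le\max\{w(n),2,m\}.$$
Also $w(1)\le w(n)$. To see this, approximate $f(x_1)\mathbf 1_{[0,1]^{n-1}}(x_2,\dots,x_n)$, and restrict to a suitable line by Fubini's theorem.

The code (2) on $\mathbb R^{n+n'}$ is the product of a function on $\mathbb R^n$ and a function on $\mathbb R^{n'}$. Approximate the two factors in parallel, equalise the depths by carrying, and multiply by Lemma 4.3. Lemma 4.5 gives
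$$w(n+n')\le\max\{w(n)+w(n'),3\}.$$
So if one minimum width is finite, then all are. In that case $\max\{w(n),3\}$ is subadditive, and Fekete's lemma gives a finite limit for $w(n)/n$. It is at least $1$ by Lemma 4.1.

For $\rho=\sin$, Dirichlet's simultaneous approximation theorem gives $x_l\to\infty$ with every first-layer form $a_ix_l$ tending to $0$ modulo $2\pi$. Networks are Lipschitz, so a network $N\in L^p$ satisfies $N(x_0)=\lim N(x_0+x_l)=0$ for every $x_0$. ∎

## 5 Conclusion

On a compact set, one well-behaved point of the activation function guarantees universality at width $n+m+2$. On the whole space, no bound depending only on $n$ and $m$ holds, even among bounded Lipschitz curved functions that are universal at some width.

For bounded curved functions, the possible limits of $w_\rho(n,m)/n$ are exactly $[1,\infty]$ (Theorem 3.4 and Proposition 3.5). Monotonicity restricts the limit to $[1,2]$, and both ends are attained (Theorem 3.3). The value $2$ also occurs for $\operatorname{arcsinh}$ (Theorem 3.2). We do not know whether a bounded monotone function can have a limit strictly between $1$ and $2$.

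## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
- K. Funahashi. On the approximate realization of continuous mappings by neural networks. *Neural Networks* 2, 1989.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
- J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
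- Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25, 2023.
- J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
- Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. *NeurIPS*, 2017.
- T. van Nuland. Noncompact uniform universal approximation. *Neural Networks* 173, 2024.
- W. F. Osgood. On functions of several complex variables. *Trans. Amer. Math. Soc.* 17, 1916.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- M. Rosenlicht. Hardy fields. *J. Math. Anal. Appl.* 93, 1983.
- J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
- M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293, 2019.

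## Appendix A. Proof of the gate lemma (Lemma 4.4)

We treat many near-identity layers as a flow, in the spirit of Li et al. (2023) and Cai (2023), while keeping the line $g=0$ exactly invariant.

Call a pair $(\phi,\mu)$ of continuous functions on an open interval $U$ *realisable* if the following holds. For each compact rectangle $K\subseteq U\times\mathbb R$ and each $\epsilon>0$, some $(\Phi,G)\in\mathcal{NN}^\rho_{2,2,2}$ is Lipschitz on $K$ and satisfies there
$$|\Phi(s,g)-\phi(s)|\le\epsilon,\qquad|G(s,g)-\mu(s)g|\le\epsilon|g|.$$

A pair is realisable on $U$ if, on each relatively compact open subinterval, it is a uniform limit of pairs realisable there. Realisable pairs also compose. If $\phi_1$ maps into the domain of $(\phi_2,\mu_2)$, then $(\phi_1,\mu_1)$ followed by $(\phi_2,\mu_2)$ gives the realisable pair
$$\big(\phi_2\circ\phi_1,\ (\mu_2\circ\phi_1)\,\mu_1\big).$$
To check this, choose the second network on a compact rectangular neighbourhood of the exact image of $K$, and then choose the first sufficiently accurate. The intermediate second coordinate is $O(|g|)$, so all errors in that coordinate remain relative.

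On any bounded interval, and for small $h$, the following pairs are realisable:
$$(\mathrm{id},c)\ \text{ for constant }c,\qquad(\iota_h,1),\qquad(\iota_h,\iota_h').$$
For the first two, carry $g$ with one neuron. For the third, use the neurons $\iota_h(s)$ and $\iota_h(s+\delta g)$. By the mean value theorem,
$$\frac{\iota_h(s+\delta g)-\iota_h(s)}{\delta}=g\,(\iota_h'(s)+o(1))\quad\text{as }\delta\to0.$$
These networks evaluate $\rho$ only where it is $C^2$, so they are Lipschitz on $K$.

By (1), $(\iota_h,\iota_h')$ followed by $(\iota_{-h},1)$ is the pair
$$\big(s+o(h),\ 1+2\kappa hs+o(h)\big).$$
Take $h=c/(2\kappa N)$, repeat $N$ times and let $N\to\infty$. This shows that $(\mathrm{id},e^{cs})$ is realisable on $\mathbb R$ for every $c$.

Next take $h=b/(\kappa N)$. By (1), applying $\iota_h$ a total of $N$ times is Euler's method for $\dot s=bs^2$ over unit time, with an additional error $o(1/N)$ per step. It converges locally uniformly on $U_b=\{s:bs<1\}$ to
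$$\phi_b(s)=\frac{s}{1-bs}.$$
So $(\phi_b,1)$ is realisable on $U_b$. The map $\phi_b$ sends $U_b$ onto $U_{-b}$, with inverse $\phi_{-b}$. Composing $(\phi_b,1)$, $(\mathrm{id},e^{cs})$ and $(\phi_{-b},1)$ shows that $(\mathrm{id},e^{c\phi_b})$ is realisable on $U_b$.

Fix $R>B$. Let $V$ be the set of $f\in C((-R,R))$ for which $(\mathrm{id},e^{cf})$ is realisable for every real $c$. It is a linear space, closed under locally uniform limits. It contains the constants, and $\phi_b$ for $|b|<1/R$. Taking finite differences in $b$ at $0$ shows that it contains $s^{j+1}$ for every $j\ge0$. By the Weierstrass theorem, $V=C((-R,R))$.

Finally take $f=\log(\mu+\delta)$ and let $\delta\downarrow0$. ∎

## Appendix B. Proof of Lemma 4.9

Statements of this kind are familiar for functions built without exponentials; see Lion and Rolin (1997). We give a direct proof.

Algebraic functions have polynomial growth at infinity and algebraic derivatives. So members of $\mathcal A$ and all their derivatives have polynomial growth. By the chain rule, so does $DF$.

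A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements has eventually constant sign. We use the following standard result (Rosenlicht, 1983): if $H$ is a Hardy field and $g$ is a smooth germ that is algebraic over $H$ or satisfies $g'\in H$, then $H(g)$ is a Hardy field.

Call a Hardy field containing $\mathbb R(t)$ *moderate* if each of its elements is $O(t^C)$ for some $C$. By taking reciprocals, each nonzero element is then eventually at least $t^{-C}$ in modulus, for some $C$. We claim that both kinds of extension preserve this property.

If $g$ is algebraic over $H$, then every element of $H(g)$ is a root of a monic polynomial over $H$. It is bounded by one plus the sum of the moduli of the coefficients, as required.

Suppose instead that $g'\in H$. Then every element of $H[g]$ has polynomial growth. Call a germ *flat* if it is $O(t^{-C})$ for all $C$. An element of $H(g)$ that is not flat is eventually bounded below in modulus by a power of $t$, because any two elements are eventually comparable. So it suffices to show that $H[g]$ has no nonzero flat element.

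Suppose that $f=P(g)$ is one, with $\deg P$ minimal. Dividing by the leading coefficient, we may take $P$ monic, and then $\deg P\ge1$. The derivative $f'$ is a polynomial in $g$ over $H$ of lower degree.

The germ $f'$ is also flat. Otherwise it would eventually have constant sign and satisfy $|f'|\ge t^{-C}$, and $|f(t)|=\int_t^\infty|f'|$ would not be flat. By minimality $f'=0$. So $f$ is a flat constant, and hence zero. This contradiction proves the claim.

Now start from $H=\mathbb R(t)$ and go through the neurons of $F(a+tb)$ in order. Suppose that the input $u(t)$ of the current neuron lies in $H$, and let $\sigma$ be its activation function. If $u$ is constant there is nothing to adjoin. Otherwise each $\sigma^{(j)}(u)$ with $j\ge1$ is algebraic over $\mathbb R(u)\subseteq H$. Adjoin these for $1\le j\le\max\{1,\operatorname{ord}D\}$. Then adjoin $\sigma(u)$, whose derivative $\sigma'(u)u'$ is now in the field.

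We end with a moderate Hardy field. By the chain rule it contains the germ of $DF(a+tb)$. If this germ is nonzero, it has the required lower bound. If it is zero, the function vanishes identically by analyticity. ∎

## Appendix C. Proof of Lemma 4.13

Let $S$ be a Poisson process on $\mathbb R$ with intensity
$$\nu(t)=(2+|t|)^{-\beta}\log(2+|t|).$$
The total intensity is infinite, so $S$ is almost surely nonempty. The expected size of $S\cap[-R,R]$ is $O(R^{1-\beta}\log^2R)$. Markov's inequality and the Borel–Cantelli lemma, along $R=2^j$, show that (a) holds almost surely.

We show that (b) also holds almost surely. The case $r=0$ is trivial.

*Reductions.* As $\chi$ is Lipschitz, it is enough to treat rational $B$ and $\eta$, and sets $P_i$ of rationals contained in $(-B,B)$. We may also allow error $2\eta$. There are countably many choices of these data together with $d$, $r$ and the $k_i$, so fix one.

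The tuples $A=(A_1,\dots,A_r)$ of distinct nonzero forms satisfying (5) make up an open subset of $\mathbb R^{rd}$. By the Lindelöf property, it suffices to show that each such tuple $A^0$ has a neighbourhood $\mathcal U$ on which, almost surely, the conclusion holds for all $A$ at once.

Choose $\theta$ with the numbers $A^0_i\theta$ distinct and nonzero. Choose small closed cubes $Q$ about $\theta$ and $\mathcal U$ about $A^0$ such that
$$A_ix\in T_i\quad\text{for all }A\in\mathcal U,\ x\in Q,$$
where $T_1,\dots,T_r$ are disjoint compact intervals not containing $0$.

Write $r_I=\operatorname{rank}(A_i^0:i\in I)$ and $k_I=\sum_{i\in I}k_i$. Shrink $\mathcal U$ so that, for every nonempty $I$, some minor of order $r_I$ of $(A_i)_{i\in I}$ stays bounded away from zero. All constants below are uniform in $A\in\mathcal U$ and in large $R$.

*One tuple at one scale.* Let $\mathcal E_i(t)$ be the event that
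$$|\rho_S(t+b)-\rho_{P_i}(b)|\le\eta\quad\text{for all }|b|\le B.$$
It depends only on $S\cap[t-B-1,t+B+1]$. It occurs if that interval contains exactly $|P_i|$ points of $S$, one in a sufficiently small fixed neighbourhood of each point of $t+P_i$. Hence
$$\mathbb P(\mathcal E_i(t))\ge c\,\nu(R)^{k_i}\quad\text{for }t\in RT_i.\tag{7}$$

Let $X=\mathbb Z^d\cap RQ$, which has size comparable to $R^d$. Say that $A$ *fails at scale $R$* if there is no $x\in X$ for which all the events $\mathcal E_i(A_ix)$ occur. Put
$$\xi_x=\prod_{i=1}^r\frac{\mathbf 1[\mathcal E_i(A_ix)]}{\mathbb P(\mathcal E_i(A_ix))}.$$
For large $R$, different indices $i$ involve disjoint parts of the line. In particular $\mathbb E\xi_x=1$.

For $x,x'\in X$, let $I=\{i:|A_i(x-x')|\le2B+2\}$. If $I$ is empty, then $\xi_x$ and $\xi_{x'}$ are independent. In general the indices outside $I$ contribute a factor $1$ to $\mathbb E\xi_x\xi_{x'}$, so (7) gives
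$$\mathbb E\xi_x\xi_{x'}\le C\nu(R)^{-k_I}.$$

Given $x$ and a nonempty $I$, there are $O(R^{d-r_I})$ possibilities for $x'$. Indeed, once the coordinates outside the chosen minor are fixed, the others are confined to a set of bounded diameter. By Chebyshev's inequality and (5),
$$\mathbb P(A\text{ fails at scale }R)\le\frac{\operatorname{Var}\sum_x\xi_x}{|X|^2}\le C\sum_{I\ne\emptyset}\frac{R^{\beta k_I-r_I}}{(\log R)^{k_I}}\le\frac{C'}{\log R}.\tag{8}$$

*All tuples at once.* Choose $\Lambda>1$ so large that the sets
$$\Lambda^j(T_1\cup\dots\cup T_r)+[-B-1,B+1]$$
are pairwise disjoint for large $j$. Failures at these scales are then independent. By (8), a fixed $A$ fails at every scale $\Lambda^j$ with $J<j\le2J$ with probability at most $(C/J)^J$.

For each $J$ take a $\Lambda^{-3J}$-net of $\mathcal U$ with $O(\Lambda^{3Jrd})$ points. Since
$$\sum_J\Lambda^{3Jrd}(C/J)^J<\infty,$$
the Borel–Cantelli lemma applies. Almost surely, for all large $J$, every point of the $J$th net succeeds at some scale $\Lambda^j$ with $J<j\le2J$.

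Given any $A\in\mathcal U$, take a nearest net point $A'$ and a point $x$ at which $A'$ succeeds. Then $c\Lambda^J\le|x|\le C\Lambda^{2J}$, so $|A_ix-A_i'x|=O(\Lambda^{-J})$. Since $\rho_S$ is Lipschitz, the same $x$ works for $A$ with error at most $2\eta$ once $J$ is large. Letting $J\to\infty$ gives arbitrarily large such $x$. ∎
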